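# When Can Censoring Be Ignored in Variable Selection for Median Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Median regression that treats censoring times as failure times is biased, yet it has been observed to pick the right variables. We determine the covariate distributions for which this is always so. We assume a linear model with independent errors, continuous independent censoring, and covariates that are nondegenerate given one another. If each covariate has a linear regression on the others, the naive population fit has exactly the right zeros and signs at every level of censoring. Our main result is a converse for bounded covariates and finite follow-up. If one of these regressions is nonlinear, then no loss that is summed over subjects, and is convex and Lipschitz in the linear predictor, has the right support for all coefficients and error distributions. Within this class, ignoring censoring therefore works for every design for which anything works. Inverse-censoring-probability weighted median regression has this guarantee for no bounded design. With weak signals and Cauchy errors, it reverses every sign once fewer than half of the failure times fall within follow-up.

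## 1. Introduction

Median regression relates a failure time $T$ to a $p$-vector of covariates $Z$ through

$$\log T=\alpha+\beta'Z+\varepsilon ,\tag{1}$$

where $\varepsilon$ has median zero. Under right censoring, the criteria of Powell (1984), Ying et al. (1995) and De Backer et al. (2019) lead to nonconvex problems. Weighting the uncensored observations by inverse censoring probabilities restores convexity (Bang and Tsiatis, 2002; Zhou, 2006). Shows, Lu and Zhang (2010) added an adaptive LASSO penalty to the weighted criterion and obtained the sparse censored median regression (SCMR) estimator.

Their simulations include a benchmark, called naive, that discards the censoring indicators. It has the largest estimation error, but the authors remark that it selects variables well. This raises a question. For which covariate distributions does ignoring censoring select the right variables, and can a convex loss that uses the indicators succeed for more of them?

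The closest earlier results give sufficient conditions. With normal covariates, misspecified regressions estimate a multiple of $\beta$ (Greene, 1981; Brillinger, 1982). Ruud (1983) and Li and Duan (1989) extended this to designs with $E(Z\mid\beta'Z)$ linear in $\beta'Z$. That theory covers the normal design of Shows et al., provided that the multiple is positive. Required for every $\beta$, its condition forces elliptical symmetry (Eaton, 1986), which excludes even independent binary covariates. Consequences of normality or of linear regressions for selection under misspecification were developed by Lu et al. (2012), Bühlmann and van de Geer (2015) and Kubkowski and Mielniczuk (2017).

A second line of work asks when a least squares coefficient is a positively weighted average of effects. Linearity of one regressor in the others is the key condition there, and it is necessary for least squares (Yitzhaki, 1996; Blandhol et al., 2022). Angrist et al. (2006) and Sasaki (2015) studied related interpretations of misspecified quantile regression. We know of no earlier condition shown to be necessary for a whole class of losses under censoring.

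We give such a condition when $\varepsilon$ is independent of $Z$, the covariates are bounded and follow-up is finite. Its sufficiency follows from a short covariance argument in the spirit of the least squares results. Its necessity is the main contribution. It holds for all convex Lipschitz losses of the linear predictor, without any smoothness assumption.

Section 2 states the characterization. Section 3 treats the penalized estimator and shows explicitly how the naive and weighted fits fail. Section 4 gives examples, Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Selection with censoring ignored

### 2.1 Losses and their targets

Let $C$ be the censoring time. Put $U=\log T$, $V=\log C$, $Y=\min(U,V)$ and $\delta=I(U\le V)$. Let $G(t)=P(V>t)$, and let $\tau=\sup\{t:G(t)>0\}$ be the end of follow-up. Write $X=(1,Z')'$ and $\theta=(a,b')'$, and let $Z_{-j}$ be $Z$ without its $j$th component. We use the following conditions.

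- **(C1)** $E\|Z\|^2<\infty$, and for each $j$ the conditional distribution of $Z_j$ given $Z_{-j}$ is almost surely nondegenerate.
- **(C2)** $\varepsilon$ is independent of $Z$, has median zero, and has a positive, bounded, continuous density $f$ with distribution function $F$.
- **(C3)** $C$ is independent of $(T,Z)$ and has a continuous distribution.

Under (C1), $\Sigma=\operatorname{Var}(Z)$ is nonsingular. We fix the law of $Z$ and the function $G$, and call a choice of $(\alpha,\beta,f)$ a *model*.

A measurable loss $\ell(\eta;y,\delta)$ is *admissible* if it is convex in $\eta$ and has a Lipschitz constant $w(y,\delta)$ in $\eta$ that satisfies

$$\sup_u E\,w\{u\wedge V,\,I(u\le V)\}<\infty .$$

It may be tailored to $G$ and to the law of $Z$, but not to the unknown model. Its risk is

$$R(\theta)=E\{\ell(\theta'X;Y,\delta)-\ell(0;Y,\delta)\}.$$

The naive loss $|y-\eta|$ and the SCMR loss $\delta|y-\eta|/G(y)$ are admissible. So are their Huber and Winsorized versions, median regression on any fixed synthetic response, and the censored logistic likelihood with a fixed scale. Estimating $G$ by the Kaplan–Meier method does not change the limit of the SCMR criterion (Stute, 1993).

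A loss is *support-faithful* if, in every model, $R$ has a minimizer and every minimizer satisfies $\{j:b_j\ne0\}=\{j:\beta_j\ne0\}$. It is *sign-faithful* if, in addition, $\operatorname{sign}(b_j)=\operatorname{sign}(\beta_j)$ for all $j$. Neither property requires $b=\beta$.

The design condition that decides both properties is the following.

- **(L)** For each $j$, $E(Z_j\mid Z_{-j})$ is an affine function of $Z_{-j}$.

### 2.2 Theoretical properties of the naive fit

The first theorem allows censoring to depend on the covariates and on the error.

**Theorem 1 (Sufficiency).** *Assume (C1) and (L). Let $V=\gamma'Z+\varepsilon^*$, where $(\varepsilon,\varepsilon^*)$ is independent of $Z$, $\varepsilon^*$ has a continuous distribution, and $\varepsilon$ has a positive conditional density given $\varepsilon^*$. Then the naive risk has a minimizer. For every minimizer and every $j$, either $b_j=\beta_j$ or $b_j$ lies strictly between $\beta_j$ and $\gamma_j$.*

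*In particular, under (C1)–(C3) and (L), $b_j=k_j\beta_j$ with $0<k_j\le1$.*

Thus ignoring independent censoring can shrink an effect, but cannot create, erase or reverse one. The factors $k_j$ need not be equal.

**Theorem 2 (Characterization).** *Assume (C1)–(C3), with $Z$ bounded and $\tau<\infty$. The following are equivalent.*

1. *Condition (L) holds.*
2. *The naive loss is sign-faithful.*
3. *Some admissible loss is support-faithful.*

*Moreover, an admissible loss with $\ell(\eta;y,0)\equiv0$, such as the SCMR loss, is never support-faithful.*

Finite follow-up is essential. If $\tau=\infty$, the SCMR risk is the uncensored median regression risk, which is minimized at $(\alpha,\beta')'$ for every design.

The proof of $3\Rightarrow1$ constructs two models in which $Z_j$ is irrelevant. In one, the expected score contains a small nonlinear function of $Z_{-j}$. In the other, that function is replaced by an essentially affine one. The two models are tuned to have exactly the same best fit without $Z_j$. A support-faithful loss must give $Z_j$ a zero score in both, and this forces (L).

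## 3. Penalized estimation and modes of failure

### 3.1 The naive adaptive LASSO

Given $n$ independent observations, let $\tilde\theta=(\tilde a,\tilde b')'$ minimize $n^{-1}\sum_i|Y_i-\theta'X_i|$. Let $\hat\theta=(\hat a,\hat b')'$ minimize

$$Q_n(\theta)=\frac1n\sum_{i=1}^n|Y_i-\theta'X_i|+\lambda_n\sum_{j=1}^p\frac{|b_j|}{|\tilde b_j|},\tag{2}$$

with $b_j$ set to zero if $\tilde b_j=0$.

**Theorem 3 (Sign consistency).** *Assume (C1)–(C3) and (L), with $p$ fixed. If $\lambda_n\to0$ and $\liminf\sqrt n\lambda_n>0$, then*

$$P\{\operatorname{sign}(\hat b_j)=\operatorname{sign}(\beta_j)\text{ for all }j\}\to1 .$$

No bound on the censoring rate is needed.

### 3.2 How the two fits fail

Let $b^N$ and $b^W$ be the slopes of any minimizers of the naive and SCMR risks.

**Theorem 4 (Explicit failures).** *Assume (C1)–(C3).*

*(i) Let $Z$ be bounded and let $C$ be uniform on $(0,c)$. For a fixed model, as $c\to\infty$,*

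$$c\,(b^N-\beta)\to-\frac{1}{2f(0)}\,\Sigma^{-1}\operatorname{Cov}\big(Z,e^{\alpha+\beta'Z}\big).$$

*If $E(Z_j\mid Z_{-j})$ is not affine, then for Lebesgue-almost every $\beta$ in $\{\beta_j=0\}$, and every $\alpha$ and $f$, we have $b^N_j\ne0$ for all large $c$.*

*(ii) Let $\tau<\infty$. Fix $\alpha$, $f$ and a vector $\beta_*$, and put $q=F(\tau-\alpha)$. If $\beta=r\beta_*$ and $r\downarrow0$, then*

$$\frac{b^W}{r}\to\kappa\beta_*,\qquad \kappa=1-\frac{f\{F^{-1}(q)\}}{2f\{F^{-1}(q/2)\}} .$$

By part (i), when (L) fails, spurious naive coefficients are typical even under light censoring. By part (ii), when $\kappa<0$, the SCMR target gives every sufficiently weak signal the wrong sign, whatever the design. Here $q$ is the limiting proportion of failure times that fall within follow-up.

## 4. Examples

### 4.1 Designs that satisfy (L)

Independent covariates satisfy (L), whatever their marginal distributions. So do elliptical vectors.

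For a dependent, discrete example, let $Z_1,\ldots,Z_p$ be a Markov chain on $\{-1,1\}$ with a uniform start and symmetric switching probabilities in $(0,1)$. This is the usual model for linked markers in a backcross. The conditional mean of $Z_j$ is an odd function of at most two neighbouring signs, and every such function is linear. Hence (L) holds. By iterated expectation, it also holds for the sum of two independent copies of the chain, which describes an intercross.

These designs lie outside the Li–Duan theory. For two independent signs and $\beta=(1,2)'$, the conditional mean $E(Z_1\mid\beta'Z)$ takes the values $-1,1,-1,1$ at $-3,-1,1,3$.

### 4.2 A design that does not

Let $Z_1,Z_2$ be independent Bernoulli$(1/2)$, and let $Z_3$ be binary with $P(Z_3=1\mid Z_1,Z_2)=1/4+Z_1Z_2/2$. If $\beta_3=0$, the third coordinate of the limit in Theorem 4(i) is a nonzero multiple of

$$(e^{\beta_1}-1)(e^{\beta_2}-1).$$

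Under light uniform censoring, the naive target therefore includes $Z_3$ whenever both other covariates are active. By Theorem 2, every admissible loss fails in some model on this eight-point design when follow-up is finite.

### 4.3 Weighting under finite follow-up

For Cauchy errors, $f\{F^{-1}(q)\}=\sin^2(\pi q)/\pi$, so

$$\kappa=-\cos(\pi q).$$

Weak signals are reversed when $q<1/2$. For $t(5)$ errors, $\kappa\to1-2^{1/5}<0$ as $q\to0$, and $\kappa\approx-0.05$ at $q=0.05$.

For standard double exponential errors the failure can be exact. Suppose that $\alpha+\beta'Z\ge\tau$ almost surely. Given $Z$ and $U<\tau$, the variable $\tau-U$ is then standard exponential. The SCMR risk is minimized at $a=\tau-\log2$ and $b=0$, whatever $\beta$ is. Under (L), the naive fit has the right signs in all three cases.

The simulations of Shows et al. have much lighter censoring, and there weighting clearly helps estimation. At $n=200$ and 30% censoring, their Table 2 gives naive biases of $-0.159$, $-0.292$ and $-0.435$ for the coefficients $0.5$, $1$ and $1.5$. The weighted oracle fit has biases $-0.035$, $-0.084$ and $-0.133$. The naive figures show the attenuation described by Theorem 1.

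## 5. Discussion

For bounded designs and finite follow-up, no admissible loss can enlarge the set of designs on which ignoring censoring always selects correctly. The censoring indicators can still improve estimation and power. But when (L) fails, a guarantee valid for all models requires leaving the admissible class. Examples outside it are nonconvex criteria, losses with covariate-dependent weights or estimated error distributions, and the pairwise Gehan loss (Jin et al., 2003).

The positive results assume that the error is independent of the covariates, as it is in the simulations of Shows et al. We make no such claim for heteroscedastic errors. The impossibility statement carries over automatically to that larger model. Its counterexamples are normal location mixtures and may be heavily censored, so it does not exclude a loss that works when censoring is known to be light. We have not extended it to unbounded covariates or to losses that are not Lipschitz.

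## Appendix: Proof of Theorems

Translating $Z$ changes only intercepts, so we take $EZ=0$. Let $W_j$ be the least squares residual of $Z_j$ on $(1,Z_{-j})$. Thus $W_j=(\Sigma^{-1}Z)_j/(\Sigma^{-1})_{jj}$, and (L) says that $E(W_j\mid Z_{-j})=0$ for all $j$.

### Proof of Theorem 1

The naive risk is convex. It is coercive because $E|u'X|>0$ for $u\ne0$, so its minimizers form a nonempty compact set. It is differentiable because $Y$ has no conditional atoms. At a minimizer $\theta$, put

$$S(Z)=P(Y>\theta'X\mid Z)=P\{\varepsilon>a-\alpha+(b-\beta)'Z,\ \varepsilon^*>a+(b-\gamma)'Z\mid Z\}.$$

The first-order condition is $E[X\{S(Z)-1/2\}]=0$. Hence $ES(Z)=1/2$, and (L) gives

$$0=E\{W_jS(Z)\}=E\big[\operatorname{Cov}\{Z_j,S(Z)\mid Z_{-j}\}\big].\tag{3}$$

Suppose that $b_j<\beta_j$ and $b_j\le\gamma_j$. As $Z_j$ increases, the first threshold in $S$ strictly decreases and the second does not increase. Since $\varepsilon$ has a positive conditional density, $S$ is nondecreasing in $Z_j$, and strictly increasing wherever it is positive.

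The conditional covariance in (3) is therefore nonnegative. By (C1), it is positive wherever $E(S\mid Z_{-j})>0$. That event has positive probability, which contradicts (3).

The case $b_j>\beta_j$, $b_j\ge\gamma_j$ is excluded in the same way, with $S$ decreasing. The remaining possibilities are those in the theorem. ∎

### Proof of Theorem 2

Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Let $\ell$ be admissible and support-faithful. Define

$$L(\eta,u)=E\big[\ell\{\eta;u\wedge V,I(u\le V)\}-\ell\{0;u\wedge V,I(u\le V)\}\big].$$

This function is convex in $\eta$ and, after rescaling $\ell$, 1-Lipschitz. Let $\psi(\eta,u)$ and $\psi^-(\eta,u)$ be its right and left derivatives in $\eta$. For $u>\tau$, $\psi(\eta,u)$ does not depend on $u$. Call this value $\psi_\infty(\eta)$.

Describe a model by $(\beta,\nu)$, where $\nu$ is the law of $\alpha+\varepsilon$. Every law with a positive, bounded, continuous density can occur. Multiplying $\nu$ by a constant does not change the minimizers, so we allow any finite total mass. Put

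$$K_\nu(\eta,t)=\int\psi(\eta,t+e)\,\nu(de),$$

and define $K_\nu^-$ from $\psi^-$ in the same way. These are the one-sided derivatives of the conditional risk given $\beta'Z=t$. They are continuous in $t$, uniformly in $\eta$, because translation is continuous in $L^1$.

**Step 1. There are no $a$ and $\nu$ with $K_\nu^-(a,0)<0<K_\nu(a,0)$.**

Otherwise, since $Z$ is bounded, the same inequalities would hold at $t=\beta'Z$ for all small $\beta$. The constant $a$ would minimize the conditional risk for every $Z$. Then $(a,0)$ would minimize $R$ in a model with $\beta\ne0$.

**Step 2. The risk is differentiable on an interval of fits.**

Let $J$ be the interior of the set of $a$ for which $\psi(a,\cdot)$ takes both signs on sets of positive Lebesgue measure. By monotonicity in $\eta$, $J$ is an interval $(a_-,a_+)$.

To see that $J$ is nonempty, take $\beta=0$ and a normal $\nu$, and let $(a,0)$ be a minimizer. Then $K^-_\nu(a,0)\le0\le K_\nu(a,0)$. If $\psi^-(a,u)\le0\le\psi(a,u)$ for almost every $u$, then $(a,0)$ would be a minimizer in every model. Hence, on a set of positive measure, either $\psi(a,\cdot)<0$ or $\psi^-(a,\cdot)>0$. In the first case $\psi(a,\cdot)$ takes both signs, and right continuity puts the points just above $a$ in $J$. In the second case the points just below $a$ lie in $J$.

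Now fix $a\in J$. The function $\psi^-(a,\cdot)+\psi(a,\cdot)$ takes both signs. Some mixture $\nu$ of two normal laws with small variance therefore has $K_\nu^-(a,0)+K_\nu(a,0)=0$. By Step 1, both terms vanish. Since $\nu$ has a positive density, $\psi^-(a,u)=\psi(a,u)$ for almost every $u$.

It follows that $\psi_\infty$ is continuous on $J$, and that every $K_\nu$ is jointly continuous on $J\times\mathbb R$. Whenever $\theta'X\in J$ almost surely, $R$ is differentiable at $\theta$, with

$$\nabla R(\theta)=E\{XK_\nu(\theta'X,\beta'Z)\}.\tag{4}$$

**Step 3. Very early and very late failures have scores of opposite sign.**

Fix $a\in J$, and let $\xi$ be standard normal. Choose $\sigma>0$ so small that

$$\chi(t)=E\,\psi(a,t+\sigma\xi)$$

takes both signs. The function $\chi$ is smooth and has bounded derivatives. As $t\to\infty$, both $\chi(t)-\psi_\infty(a)$ and $\chi'(t)$ tend to zero faster than any exponential. We claim that

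$$\chi(-\infty)=\lim_{t\to-\infty}\chi(t)\ \text{ exists, and }\ \chi(-\infty)\,\psi_\infty(a)<0.\tag{5}$$

Take $\beta=(r,0,\ldots,0)'$ with $r>0$, and consider the measures $\nu$ with $EK_\nu(a,rZ_1)=0$. For each of them,

$$E\{Z_1K_\nu(a,rZ_1)\}\ne0.\tag{6}$$

Otherwise, by (4), $(a,0)$ would minimize $R$ over $\{b_2=\cdots=b_p=0\}$. That plane contains the global minimizers, so $(a,0)$ would be one of them, and it has the wrong support.

These measures form a convex set, so the left side of (6) has a single sign for each $r$. Choose a sequence $r\downarrow0$ along which the sign is constant. Suppose first that it is negative.

Let $\chi(t_1)>0>\chi(t_2)$. For small $r$ we may use

$$\nu=-E\chi(t_2+rZ_1)\,N(t_1,\sigma^2)+E\chi(t_1+rZ_1)\,N(t_2,\sigma^2).$$

Dividing the left side of (6) by $r$ and letting $r\downarrow0$ gives $-\chi(t_2)\chi'(t_1)+\chi(t_1)\chi'(t_2)\le0$. Equivalently,

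$$\frac{\chi'(t_1)}{\chi(t_1)}\le\frac{\chi'(t_2)}{\chi(t_2)}\qquad\text{whenever }\chi(t_1)>0>\chi(t_2).\tag{7}$$

Fix $t_1$ and call the left side $\lambda$. Integrating (7) shows that $\chi(t)\le\chi(t_2)e^{\lambda(t-t_2)}<0$ for all $t\ge t_2$. The faster than exponential convergence of $\chi$ then forces $\psi_\infty(a)<0$.

Letting $t_2\to\infty$ in (7) shows that $\chi'\le0$ wherever $\chi>0$. Thus $\chi$ is bounded, positive and nonincreasing on $(-\infty,t_1]$, which proves (5). If the sign in (6) is positive, apply the same argument to $-\chi$.

In particular, $\psi_\infty\ne0$ on $J$. A loss with $\ell(\eta;y,0)\equiv0$ has $\psi_\infty\equiv0$. This proves the last assertion of the theorem.

**Step 4. There is an $a\in J$ such that $\psi_\infty(\eta)\ne\psi_\infty(a)$ for all $\eta\ne a$.**

Suppose that $\psi_\infty$ is constant on $J$. The constant is nonzero by Step 3. Replacing $\ell(\eta;\cdot)$ by $\ell(-\eta;\cdot)$ if necessary, we may write it as $-d$ with $d>0$.

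A normal $\nu$ with a large enough mean has $K_\nu(\eta,0)\le-d/2$ for all $\eta<a_+$. If $a_+=\infty$, the model $(0,\nu)$ has no minimizer with zero slope. If $a_+<\infty$, then $\psi(a_+,\cdot)$ is nonnegative almost everywhere and positive on a set of positive measure. This gives $K_\nu^-(a_+,0)<0<K_\nu(a_+,0)$, contrary to Step 1.

Hence $\psi_\infty$ is continuous and nonconstant on $J$. It is also nondecreasing on $\mathbb R$, so only countably many of its values are attained more than once. The claim follows.

Fix such an $a$, and the corresponding $\sigma$ and $\chi$, for the rest of the proof.

**Step 5. For every $j$, every $\beta$ with $\beta_j=0$, and every $x\in\mathbb R$,**

$$E\{W_j\,\chi(x+\beta'Z)\}=0.\tag{8}$$

*A background that is nearly insensitive to the covariates.* Let $h\downarrow0$ and $M=h^{-2}$. Let $\nu^+=N(M,\sigma^2)$. Let $\nu^-$ be the convolution of $N(0,\sigma^2)$ with the uniform law on $[-2M,-M]$. Uniformly in $\eta\in\mathbb R$ and in bounded $t$,

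$$K_{\nu^+}(\eta,t)=\psi_\infty(\eta)+O(h^2),\qquad K_{\nu^-}(\eta,t)=K_{\nu^-}(\eta,0)+O(h^2).$$

The second estimate holds because shifting the uniform law by $t$ moves it by at most $|t|/M$ in total variation.

Since $K_{\nu^-}(a,0)\to\chi(-\infty)$, (5) shows that $w=-\psi_\infty(a)/K_{\nu^-}(a,0)$ has a finite positive limit. Put

$$\nu^0=\nu^++w\nu^-,\qquad B_h(\eta)=\psi_\infty(\eta)+wK_{\nu^-}(\eta,0).$$

Then $K_{\nu^0}(\eta,t)=B_h(\eta)+O(h^2)$. The function $B_h$ is nondecreasing, vanishes at $a$, and satisfies $|B_h(\eta)|\ge|\psi_\infty(\eta)-\psi_\infty(a)|$.

*The first model.* Take the slope $\beta$ and the measure $\nu^0+hN(x,\sigma^2)$. Its risk satisfies

$$R(\theta)-R(a,0)\ \ge\ E\int_a^{\theta'X}\{\psi_\infty(\eta)-\psi_\infty(a)\}\,d\eta-O(h)\,E|\theta'X-a| .$$

By Step 4, the first term has a positive minimum on every sphere centred at $(a,0)$. Convexity then shows that any minimizer $\theta_h$ tends to $(a,0)$. Hence $\eta_h=\theta_h'X\to a$ uniformly in $Z$.

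By support-faithfulness, the $j$th slope of $\theta_h$ is zero. The first-order condition (4) and the continuity from Step 2 give

$$h^{-1}E\{XB_h(\eta_h)\}\to-E\{X\chi(x+\beta'Z)\}.\tag{9}$$

*The second model.* Choose $t_*$ with $\chi'(t_*)\ne0$. The quantity

$$\omega_h=\sup_{Z,\ |t|\le1}\Big\{\big|K_{N(t_*,\sigma^2)}(\eta_h,t)-\chi(t_*+t)\big|+\big|\psi_\infty(\eta_h)-\psi_\infty(a)\big|\Big\}$$

tends to zero. Choose $A=A_h\to\infty$ so slowly that $A(\omega_h+h)\to0$. For $c\in\mathbb R$ and $g\in\mathbb R^p$ with $g_j=0$, consider the model with

$$\text{slope }\ \frac{g}{A\chi'(t_*)}\qquad\text{and measure }\ \nu=\nu^0+hA\,N(t_*,\sigma^2)+h\,\frac{c-A\chi(t_*)}{\psi_\infty(a)}\,\nu^+ .$$

For bounded $(c,g)$ and small $h$, the total coefficient of $\nu^+$ is positive, so this is a valid model. Since $\chi''$ is bounded,

$$K_\nu\Big(\eta_h,\frac{g'Z}{A\chi'(t_*)}\Big)=B_h(\eta_h)+h(c+g'Z)+o(h),$$

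uniformly in $Z$ and in bounded $(c,g)$.

Let $D_h(c,g)$ be $h^{-1}$ times the gradient of this model's risk at $\theta_h$. It is continuous in $(c,g)$. By (9), uniformly on bounded sets,

$$D_h(c,g)\to D(c,g)=E\big[X\{c+g'Z-\chi(x+\beta'Z)\}\big].$$

*Matching the two models.* Delete the coordinate that belongs to $Z_j$. The remaining coordinates of $D$ form an invertible affine map from $\mathbb R^p$ to $\mathbb R^p$. Its zero $(c_0,g_0)$ is the least squares coefficient of $\chi(x+\beta'Z)$ on $(1,Z_{-j})$. By Brouwer's fixed point theorem, the same coordinates of $D_h$ vanish at some $(c_h,g_h)\to(c_0,g_0)$.

In the model given by $(c_h,g_h)$, the point $\theta_h$ therefore minimizes the risk over $\{b_j=0\}$. This model has $j$th coefficient zero, so its global minimizers lie in that subspace. Thus $\theta_h$ is a global minimizer, and the deleted coordinate of $D_h(c_h,g_h)$ vanishes too.

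In the limit, all $p+1$ coordinates of $D(c_0,g_0)$ are zero. Now $W_j$ is a linear combination of the components of $X$, and it is orthogonal to $c_0+g_0'Z$. This gives (8).

**Step 6. Condition (L) holds.**

Replace $(x,\beta)$ in (8) by $(rx,r\beta)$ and let $r\to\infty$. We have $EW_j=0$, and $\chi(-\infty)\ne\chi(+\infty)$ by (5). Hence

$$E\{W_jI(\beta'Z<-x)\}=0$$

for all but countably many $x$. It follows that $E(W_je^{i\beta'Z})=0$ for every $\beta$ with $\beta_j=0$. Uniqueness of Fourier transforms gives $E(W_j\mid Z_{-j})=0$. Since $j$ was arbitrary, (L) holds. ∎

### Proof of Theorem 3

Let $\mathcal A=\{j:\beta_j\ne0\}$, and let $\mathcal N$ be its complement. By Theorem 1, the set $\Theta^*$ of naive population minimizers is compact, and all its points have the sign pattern of $\beta$.

The centred empirical risks are convex and converge pointwise in probability. They therefore converge uniformly on compact sets in probability, and $\operatorname{dist}(\tilde\theta,\Theta^*)\to_p0$. Thus $1/|\tilde b_j|=O_p(1)$ for $j\in\mathcal A$, and $\tilde b_j=o_p(1)$ for $j\in\mathcal N$.

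Condition (L) gives $E\{(\Sigma^{-1}Z)_{\mathcal N}\mid Z_{\mathcal A}\}=0$. Solving this linear system shows that $E(Z_{\mathcal N}\mid Z_{\mathcal A})=\Gamma Z_{\mathcal A}$ for some matrix $\Gamma$. Put $H=Z_{\mathcal N}-\Gamma Z_{\mathcal A}$. Since $Y$ is a function of $(Z_{\mathcal A},\varepsilon,V)$, we have $E(H\mid Y,Z_{\mathcal A})=0$.

Signs of affine functions form a Vapnik–Chervonenkis class, and $E\|H\|^2<\infty$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives

$$\sup_{\theta:\,b_{\mathcal N}=0}\Big\|\frac1n\sum_{i=1}^nH_i\operatorname{sign}(Y_i-\theta'X_i)\Big\|=O_p(n^{-1/2}).$$

For any $\theta$, let $\theta^\circ$ have intercept $a$, slopes $b_{\mathcal A}+\Gamma'b_{\mathcal N}$ on $\mathcal A$, and zeros on $\mathcal N$. Then $\theta'X=\theta^{\circ\prime}X+b_{\mathcal N}'H$. The inequality $|y-d|\ge|y|-d\operatorname{sign}(y)$ yields, uniformly in $\theta$ with $b_{\mathcal N}\ne0$,

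$$Q_n(\theta)-Q_n(\theta^\circ)\ge\|b_{\mathcal N}\|\Big\{\frac{\lambda_n}{\max_{j\in\mathcal N}|\tilde b_j|}-O_p(\lambda_n)-O_p(n^{-1/2})\Big\}.$$

The expression in braces is positive with probability tending to one. On that event $\hat b_{\mathcal N}=0$.

On the subspace $\{b_{\mathcal N}=0\}$, which contains $\Theta^*$, the penalty in (2) is $o_p(1)$ uniformly on compact sets. Hence $\operatorname{dist}(\hat\theta,\Theta^*)\to_p0$, and the active signs are also correct. ∎

### Proof of Theorem 4

We use a standard consequence of convexity. Let $R_h$ be convex and differentiable. Suppose that

$$h^{-1}\nabla R_h(\theta_*+hu)\to\Lambda(u-u_0)$$

pointwise and locally boundedly, where $\Lambda$ is positive definite. Then $h^{-2}\{R_h(\theta_*+hu)-R_h(\theta_*)\}$ converges to a quadratic with unique minimizer $u_0$. Pointwise convergence of convex functions is locally uniform (Rockafellar, 1970, Theorem 10.8). Hence the minimizers $\theta_h$ satisfy $(\theta_h-\theta_*)/h\to u_0$.

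In both parts, write $\eta=\theta'X$ and $\eta_0=\alpha+\beta'Z$.

(i) Put $h=1/c$ and $\theta_*=(\alpha,\beta')'$. When $\eta<\log c$ almost surely, the naive gradient is

$$E\big(X\big[1-2\{1-F(\eta-\eta_0)\}(1-he^\eta)\big]\big).$$

At $\theta_*+hu$, this gradient divided by $h$ tends to $2f(0)E(XX')u+E(Xe^{\eta_0})$. This gives the stated limit.

The $j$th coordinate of the limit is a nonzero multiple of $E(W_je^{\beta'Z})$, which is real analytic on $\{\beta_j=0\}$. By uniqueness of Laplace transforms, it vanishes identically there only if $E(W_j\mid Z_{-j})=0$. Otherwise its zero set has Lebesgue measure zero.

(ii) We have $E\{\delta/G(Y)\mid U,Z\}=I(U<\tau)$. The SCMR gradient is therefore

$$E\big[X\{2F(\eta\wedge\tau-\eta_0)-F(\tau-\eta_0)\}\big].$$

Take $h=r$ and $\theta_*=(\alpha+F^{-1}(q/2),0)$, whose intercept is below $\tau$. Put $f_1=f\{F^{-1}(q)\}$ and $f_2=f\{F^{-1}(q/2)\}$. By dominated convergence, the gradient at $\theta_*+ru$, divided by $r$, tends to

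$$2f_2E(XX')u-(2f_2-f_1)E(X\beta_*'Z).$$

This vanishes at $u=\kappa\,(0,\beta_*')'$. ∎
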